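# AN AREA LAW FOR THE TRANSFORM CODING LOSS OF SEPARATING FAMILIES OF COMPLEX TIME-VARYING AUTOREGRESSIVE GAUSSIAN PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*The rate-distortion function of a Gaussian time-varying autoregressive (TVAR) process is attained with a transform that depends on the source. We determine the rate lost when one transform serves a compact family of smooth, stable TVAR sources and each coefficient is coded separately at its own rate-distortion limit. Suppose that the sources are complex and that their local spectra above the water level separate time-frequency points. Then the least worst-case loss over all unitary transforms of length N is $(\mathcal A^*/8\pi+o(1))\log N$ nats per block, where $\mathcal A^*$ is the largest area that the log-spectra induce on the time-frequency plane. The converse rests on a sharp uncertainty inequality for orthonormal bases with no lattice structure. For real sources, or when real-linear transforms are allowed, one lapped transform has bounded loss.*

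## 1. INTRODUCTION

The rate-distortion function $R(D)$ of a stationary Gaussian source is given by reverse water-filling over frequency [1]. Gray [2] and Hashimoto and Arimoto [3] treated nonstationary autoregressions with constant coefficients, and Tasci and Kostina [4] recently studied their dispersion. Wu [5] formulated $R(D)$ for TVAR sources as water-filling over time and frequency, and proposed it as a benchmark for coding systems. The Karhunen–Loève transform meets this benchmark, but it changes with the source. For stationary sources the discrete Fourier transform (DFT) is a good fixed substitute [6], [7], and local cosine bases approximately diagonalize locally stationary covariances [8]. These results do not say how close the best fixed transform comes to the benchmark.

The obstacle is time-frequency uncertainty. Nitzan and Olsen [9] proved that the least spread of a Gabor orthonormal basis of $\mathbb C^N$ has order $\log N$. A recent preprint [10] obtains a sharp Balian–Low theorem for lattice bases. Without a lattice, Bourgain [11] constructed a basis of $L^2(\mathbb R)$ with nearly minimal variances, and the obstructions in [12], [13] use moments of order above two. The coding problem concerns exactly the second moment, and it allows every basis.

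In this paper we solve that problem, to leading order, for compact families of smooth, stable, complex TVAR sources that satisfy a separation condition (Theorem IV). We first prove a lower bound for arbitrary bases (Theorem I) and then construct bases that attain it (Theorem II). Together they give an area law for joint diagonalization (Theorem III). In particular, the squared Hilbert–Schmidt distance from Voiculescu's clock and shift matrices [14] to commuting normal pairs is $(\pi+o(1))\log N$. To our knowledge, even this constant was not known for unrestricted bases. Theorem V treats real sources.

The use of winding numbers for almost commuting matrices is due to Exel and Loring [15]. Our converse is a local, quantitative form of that idea. The construction starts from a phase vortex, as is customary for lattice bases [9], [10], [16], and lets its shape vary over the time-frequency plane. The real case uses the known mechanism of Wilson bases [17] and lapped transforms [18], [19].

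## 2. PRELIMINARY REVIEW FOR TRANSFORM CODING

Logarithms are natural. The operator, Hilbert–Schmidt and Schatten 4-norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_4$. The time-frequency plane is $\Sigma=[0,1]\times(\mathbb R/2\pi\mathbb Z)$, with points $\zeta=(r,\omega)$. Unmarked integrals are over $\Sigma$ with respect to $dr\,d\omega$.

Consider the process

$$\sum_{m=0}^M a_m(t/N)\,x_{t-m}=z_t,\qquad t=1,\dots,N, \tag{1}$$

where $x_t=0$ for $t\le0$ and the $z_t$ are independent standard circular complex Gaussian variables. We call the source *real* if the $a_m$ are real and the $z_t$ are standard real Gaussian variables. Let $\Phi=\Phi_a$ be the covariance matrix, and put

$$a(r,\omega)=\sum_m a_m(r)e^{-im\omega},\qquad S_a=|a|^{-2}.$$

The following *standing assumptions* apply throughout.

- The coefficient curves range over a compact set $\mathcal F\subset C^\infty([0,1],\mathbb C^{M+1})$.
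- Each source is stable: $\sum_m a_m(r)w^m\ne0$ for all $r$ and all $|w|\le1$.
- The mean-squared distortion satisfies $0<D<\min_{a\in\mathcal F}\frac1{2\pi}\int S_a$.

Define the water level $\theta_a$ and the function $f_a$ by

$$\frac1{2\pi}\int\min(\theta_a,S_a)=D,\qquad f_a=\log\max(1,S_a/\theta_a). \tag{2}$$

The formula of [5] then reads $R(D)=\frac1{2\pi}\int f_a$. All rates are halved for real sources.

A transform is an orthonormal basis $U=(u_k)$ of $\mathbb C^N$. Its coefficients have variances $s_k=u_k^*\Phi u_k$. Coding them separately, with ideal coders and the best allocation for the given source, takes

$$\mathcal R(s)=\max_{\theta>0}\Big[\sum_k\varphi_\theta(s_k)-\frac{ND}\theta\Big],\qquad 
\varphi_\theta(s)=\begin{cases}s/\theta,&s\le\theta,\\1+\log(s/\theta),&s\ge\theta\end{cases} \tag{3}$$

nats. This is reverse water-filling: the maximizing $\theta$ solves $\sum_k\min(\theta,s_k)=ND$. If $\lambda$ lists the eigenvalues of $\Phi$, then $\mathcal R(\lambda)$ is the rate-distortion function of the block. The *transform loss* is

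$$L_N(U,a)=\mathcal R(s)-\mathcal R(\lambda).$$

Put $\mathcal J(\theta)=\sum_k\varphi_\theta(s_k)-\operatorname{tr}\varphi_\theta(\Phi)$, and let $\theta',\theta''$ be the water levels of $\lambda$ and $s$. Equation (3) gives

$$\mathcal J(\theta')\le L_N(U,a)\le\mathcal J(\theta''). \tag{4}$$

Let $\mu_k$ be the spectral measure of $\Phi$ in $u_k$. Taylor's formula gives

$$\mathcal J(\theta)=\sum_k\int d_\theta(\lambda,s_k)\,\mu_k(d\lambda),\qquad 
d_\theta(\lambda,s)=\int_s^\lambda\frac{\lambda-x}{x^2}\mathbf 1_{x>\theta}\,dx. \tag{5}$$

By concavity of $\varphi_\theta$, replacing the $s_k$ in this sum by other positive numbers can only increase it.

For a matrix $H$, let $H_d$ be its diagonal part in the basis $U$, and put $\Delta(H)=\|H-H_d\|_2$. For Hermitian $H$ we have $\Delta(H)^2=\sum_k\operatorname{Var}_kH$, where $\operatorname{Var}_kH=\|(H-H_d)u_k\|^2$. For normal $H,H'$, comparing entries in their eigenbases gives

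$$\|\psi(H)E-E\psi(H')\|_2\le\operatorname{Lip}(\psi)\,\|HE-EH'\|_2. \tag{6}$$

Since $\Delta$ is the distance to the diagonal matrices, for Hermitian $H,H'$ we obtain

$$\Delta(\psi(H))\le\operatorname{Lip}(\psi)\Delta(H),\qquad \Delta(HH')\le\|H\|\Delta(H')+\|H'\|\Delta(H). \tag{7}$$

For smooth $f=\sum_m f_m(r)e^{-im\omega}$, define the generalized Toeplitz matrix [20]

$$T(f)_{st}=f_{s-t}\Big(\frac{s+t}{2N}\Big),\qquad 1\le s,t\le N.$$

It is Hermitian for real $f$. We write $P=T(r)$ for normalized time, $V=T(e^{-i\omega})$ for the delay, and $\{f,g\}=f_rg_\omega-f_\omega g_r$.

**Lemma 1.** *Let $f,g,\psi$ be smooth.*

*(a) $\|T(f)\|=O(1)$, $\operatorname{tr}T(f)=\frac N{2\pi}\int f+O(1)$, and $\|T(f)T(g)-T(fg)\|_2=O(1)$.*

*(b) If $f$ or $g$ vanishes near $r=0$ and $r=1$, then in operator norm*
$$T(f)T(g)=T(fg)+\tfrac i{2N}T(\{f,g\})+O(N^{-2}).$$
*For real $f$ vanishing near both ends, $\|T(f)\|\le\|f\|_\infty+o(1)$.*

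*(c) For real $f$, $\|\psi(T(f))-T(\psi\circ f)\|_2=O(1)$.*

*(d) $\|\Phi\|+\|\Phi^{-1}\|=O(1)$ and $\|\psi(\Phi)-T(\psi\circ S_a)\|_2=O(1)$.*

*Parts (a) and (c) are uniform on bounded subsets of $C^\infty(\Sigma)$, and (d) is uniform on $\mathcal F$.*

*Proof.* The matrix $T(f)$ is a sum of diagonals whose norms decrease rapidly, and its trace is a Riemann sum. With $r=(s+t)/2N$, the $(s,t)$ entry of $T(f)T(g)$ is

$$\sum_{m+n=s-t}f_m\Big(r+\frac n{2N}\Big)g_n\Big(r-\frac m{2N}\Big),$$

with the terms $s-m\notin[1,N]$ omitted. Expand by Taylor's formula. For given $m,n$, at most $|m|$ entries are omitted, which proves (a).

An omission occurs only when $r$ is within $(|m|+|n|)/N$ of an end. Under the hypothesis of (b), omissions therefore matter only for $|m|+|n|\ge cN$, and the expansion follows. For $C>\|f\|_\infty$ and $g=\sqrt{C^2-f^2}$, it gives $T(f)^2+T(g)^2=C^2I+O(1/N)$. This proves the norm bound.

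Differentiating $e^{-isT(f)}T(e^{isf})$ in $s$ and using (a) shows that $\|e^{isT(f)}-T(e^{isf})\|_2$ is bounded by a polynomial in $|s|$, independently of $N$. Fourier inversion gives (c).

Finally, (1) reads $\mathbf Ax=z$ with $\mathbf A=T(a)+O(1/N)$. By stability, $T(1/a)$ is lower triangular, as is $T(a)$. Their product has no omitted terms, so $\mathbf A^{-1}=T(1/a)+O(1/N)$ in operator norm. Since $\Phi=\mathbf A^{-1}(\mathbf A^{-1})^*$, part (d) follows from (a), (c) and (6). ∎

By (a) and (d), the eigenvalues of $\Phi$ are asymptotically distributed as $S_a$. Hence $\theta'\to\theta_a$.

For real Lipschitz functions $f_1,\dots,f_m$ on $\Sigma$, define the area of the surface they parametrize by

$$\mathcal A(f_1,\dots,f_m)=\int\sqrt{\det\sum_j\nabla f_j\nabla f_j^T}. \tag{8}$$

## 3. LOWER BOUND FOR ARBITRARY ORTHONORMAL BASES

Fix any sequence of bases, with $N$ running through an infinite set. Matrix entries in this section refer to these bases. The following lemma is the main step.

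**Lemma 2.** *Let $X,Y,Z$ be Hermitian $N\times N$ matrices of bounded norm. Suppose that their pairwise commutators have operator norm $O(1/N)$ and that $\Delta(X),\Delta(Y),\Delta(Z)=O(\sqrt{\log N})$. Then*

$$\sum_kZ_{kk}^2(\operatorname{Var}_kX+\operatorname{Var}_kY)\ge\Big(\tfrac12\big|\operatorname{tr}Z^2[X,Y]\big|-o(1)\Big)\log N. \tag{9}$$

*Proof.* Put $c=\operatorname{tr}(Z^2\,i[X,Y])=O(1)$. Changing the sign of $Y$ if needed, assume $c\ge0$. Fix a small $\varepsilon>0$. The $o(1)$ terms below are uniform for $N^\varepsilon\le\rho\le N^{1/2-\varepsilon}$.

*Step 1: transport around a circle.* For $0\le t\le2\pi$, let

$$H(t)=X\cos t+Y\sin t,\qquad F(t)=X\sin t+Y(1-\cos t).$$

Then $\dot F=H$, $F(0)=F(2\pi)=0$ and $[F,H]=(1-\cos t)[X,Y]$. Let the unitary $E(t)$ solve $\dot E=i\rho HE$ with $E(0)=I$, and put $W=E(2\pi)$. Differentiating in $\rho$ and then integrating $\frac d{dt}(E^*FE)$ gives

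$$W^*\partial_\rho W=i\int_0^{2\pi}E^*HE\,dt=\rho\int_0^{2\pi}(1-\cos t)\,E^*[X,Y]E\,dt.$$

Thus $W=e^{i\Lambda}$, where $\Lambda$ is Hermitian, $\|\Lambda\|=O(\rho^2/N)$, and

$$i\Lambda=\int_0^\rho W^*\partial_{\rho'}W\,d\rho'+O(\rho^4/N^2)$$

in operator norm. We also have $\|[Z,E]\|=O(\rho/N)$, so $\operatorname{tr}(Z^2E^*[X,Y]E)=-ic+O(\rho/N)$. Moreover, $|\operatorname{tr}(Z^2-Z_d^2)\Lambda|\le C\Delta(Z)\|\Lambda\|_2=o(\rho^2)$. Therefore

$$\operatorname{tr}Z_d^2\Lambda=-\pi\rho^2(c+o(1)). \tag{10}$$

*Step 2: counting the winding.* Put $B(t)=H(t)-H_d(t)$ and $v(t)=e^{-it/2}e^{-i\rho F_d(t)}E(t)$. Then $v(0)=I$, $v(2\pi)=-e^{i\Lambda}$, and

$$\dot v=i\Theta v,\qquad\Theta=\rho\,e^{-i\rho F_d}Be^{i\rho F_d}-\tfrac12I.$$

The matrix $\Theta+\frac12I$ has zero diagonal and Hilbert–Schmidt norm $O(\rho\sqrt{\log N})$. Also

$$\|[Z_d,v]\|_2\le2\Delta(Z)+O(\rho/\sqrt N)=O(\sqrt{\log N}).$$

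For $n\ge1$ we have $\frac d{dt}\operatorname{tr}Z_d^2v^n=i\sum_{l=0}^{n-1}\operatorname{tr}(v^{n-l}Z_d^2v^l\Theta)$. Each difference $v^{n-l}Z_d^2v^l-Z_dv^nZ_d$ has trace zero and Hilbert–Schmidt norm $O(n\sqrt{\log N})$. Hence

$$\operatorname{tr}(Z_dv^nZ_d\Theta)=\frac1{in}\frac d{dt}\operatorname{tr}Z_d^2v^n+O(|n|\rho\log N). \tag{11}$$

Complex conjugation gives (11) for $n<0$.

Choose a smooth function $h(w)=\sum_n h_nw^n$ on the unit circle, supported in the open upper half, with $0\le h\le1$ and $h_0>\frac12-\varepsilon$. Put $\tilde h(w)=\sum_{n\ne0}h_nw^n/(in)$. Its angular derivative is $h-h_0$. Integration along the lower half circle therefore gives $\tilde h(-e^{i\lambda})-\tilde h(1)=h_0(\pi-\lambda)$ for small $\lambda$.

Multiply (11) by $h_n$, sum over $n\ne0$, and integrate in $t$. The term $n=0$ contributes $-\pi h_0\operatorname{tr}Z_d^2$. By (10),

$$\int_0^{2\pi}\operatorname{tr}(Z_dh(v)Z_d\Theta)\,dt=-h_0\operatorname{tr}Z_d^2\Lambda+O(\rho\log N)=\pi h_0\rho^2(c+o(1)). \tag{12}$$

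*Step 3: summing over scales.* Since $0\le Z_dh(v)Z_d\le Z_d^2$, the integrand in (12) is at most

$$\operatorname{tr}Z_d^2\Theta_+=\rho\operatorname{tr}Z_d^2(B-s)_+,\qquad s=\frac1{2\rho},$$

where the subscript $+$ denotes the positive part. Thus

$$\int_0^{2\pi}\operatorname{tr}Z_d^2(B(t)-s)_+\,dt\ge\frac{\pi h_0(c-o(1))}{2s}.$$

Integrate over the allowed range of $s$ and use $x_+^2=2\int_0^\infty(x-s)_+ds$. This yields

$$\int_0^{2\pi}\operatorname{tr}Z_d^2B(t)_+^2\,dt\ge\pi h_0\big(\tfrac12-2\varepsilon\big)(c-o(1))\log N.$$

Because $B(t+\pi)=-B(t)$, the left side equals $\frac12\int_0^{2\pi}\operatorname{tr}Z_d^2B^2dt$. This is $\pi/2$ times the left side of (9). Let $\varepsilon\to0$. ∎

We now turn Lemma 2 into a bound by area. Let $\mathcal N$ be the space of real smooth $f$ with $\Delta(T(f))=O(\sqrt{\log N})$. A set of functions *isolates* $\zeta$ if, for every $\zeta'\ne\zeta$, one of them takes different values at $\zeta$ and $\zeta'$. Let $f=(f_1,\dots,f_m)$ have components in $\mathcal N$. Suppose that $\mathcal N$ isolates almost every point at which $df$ has rank two.

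*Cutoff functions.* The space $\mathcal N$ contains every smooth function of finitely many of its members $g=(g_1,\dots,g_n)$. Indeed, (7) and the proof of Lemma 1(c) give

$$\Delta(T(e^{i\xi\cdot g}))\le C|\xi|\sqrt{\log N}+C(1+|\xi|)^C,$$

and Fourier inversion applies.

Take an isolated interior point $\zeta$ at which $df$ has rank two. Two components of $f$ form a chart on a neighborhood $O$ of $\zeta$. By compactness, some finite sum of squares $(g-g(\zeta))^2$, with $g\in\mathcal N$, is positive on $\Sigma\setminus O$. A smooth function of this sum gives $\eta\in\mathcal N$ that is supported in $O$ and equals one near $\zeta$.

Every real smooth function supported close enough to $\zeta$ is $\eta$ times a smooth function of the chart, so it lies in $\mathcal N$. By a partition of unity, $C_c^\infty(\Omega,\mathbb R)\subset\mathcal N$ for an open subset $\Omega$ of the interior that carries all of the area (8).

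*Compactly supported $f$.* Suppose first that $f_j\in C_c^\infty(\Omega)$. Take finitely many disjoint small squares in $\Omega$, with smooth cutoffs $0\le\chi_n\le1$ supported in them. For each square choose orthonormal $e,e'\in\mathbb R^m$ whose span contains the range of $df$ at its center. At that center, $|\{e\cdot f,e'\cdot f\}|$ equals the area density.

Apply Lemma 2 to $X=T(e\cdot f)$, $Y=T(e'\cdot f)$ and $Z_n=T(\chi_n)$. Lemma 1 supplies the commutator bounds and gives

$$|\operatorname{tr}Z_n^2[X,Y]|\to\frac1{2\pi}\Big|\int\chi_n^2\{e\cdot f,e'\cdot f\}\Big|,\qquad
\sum_n(Z_n)_{kk}^2\le\Big\|\sum_nZ_n^2\Big\|\le1+o(1).$$

Variance is a nonnegative quadratic form, so $\operatorname{Var}_kX+\operatorname{Var}_kY\le\sum_j\operatorname{Var}_kT(f_j)$. Sum over the squares and let $N\to\infty$. Then let the cutoffs tend to indicators, and let the squares shrink and exhaust $\Omega$. The result is

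$$\liminf_N\frac1{\log N}\sum_j\Delta(T(f_j))^2\ge\frac{\mathcal A(f)}{4\pi}. \tag{13}$$

*General $f$.* Call a smooth $\psi:\mathbb R\to[0,\varepsilon]$ with $|\psi'|\le1$ an *$\varepsilon$-fold*. Rounding the corners of a triangular wave gives $\varepsilon$-folds with $|\psi'|\to1$ outside a discrete set. A gradient vanishes almost everywhere on each level set. Hence the area density of $(\psi\circ f_j)_j$ tends boundedly, almost everywhere, to that of $f$.

Take $\eta\in C_c^\infty(\Omega)$ with $0\le\eta\le1$. By (7) and Lemma 1,

$$\Delta(T(\eta\cdot\psi\circ f_j))\le(1+o(1))\Delta(T(f_j))+\varepsilon\Delta(T(\eta))+O(1).$$

Apply (13) to the functions $\eta\cdot\psi\circ f_j$, keeping only the area in the interior of $\{\eta=1\}$. Sharpen the corners, then let $\varepsilon\to0$, and finally let that interior exhaust $\Omega$. This proves the following theorem.

**Theorem I. Area inequality for orthonormal bases**

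*For any sequence of orthonormal bases, let $f_1,\dots,f_m\in\mathcal N$. If $\mathcal N$ isolates almost every point at which $df$ has rank two, then (13) holds.*

## 4. CONSTRUCTION OF THE TRANSFORM

Let $\mathcal G$ be the convex set of finite sums $G=\sum_l\chi_lG_l$. Here the $G_l$ are constant real positive definite $2\times2$ matrices of determinant one, and the $\chi_l\ge0$ are smooth functions on $\Sigma$ with sum one. Fix $G\in\mathcal G$. It specifies how uncertainty is divided between time and frequency at each point. We write $E\equiv E'$ if $\|E-E'\|_2=o(\sqrt{\log N})$.

*The block DFT.* Put $K=\lfloor\sqrt N\rfloor$ and write $t=Km+q+1$ with $0\le m,q<K$. For fixed $q$, the coordinates $m$ form a copy of $\mathbb C^K$, which we call slice $q$. Let $P_0$ multiply by $m/K$, and let $V_0$ move slice $q$ to slice $q+1$ modulo $K$.

At most $2K$ samples are left over. On them, let $P_0=I$, let $V_0$ be the cyclic delay, and set all matrices $\mathcal M(b)$ below to zero. This extra block adds only $O(1)$ to the Hilbert–Schmidt errors.

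The matrices $P_0,V_0$ commute. Their common eigenbasis $(e_k)$ is the block DFT, with eigenvalues $r_k$ and $e^{-i\omega_k}$. The points $\zeta_k=(r_k,\omega_k)$ are asymptotically uniform on $\Sigma$. Define $T_0(g)e_k=g(\zeta_k)e_k$. Comparing entries in this basis gives

$$\|[E,T_0(g)]\|_2\le C_g\big(\|[E,P_0]\|_2+\|[E,V_0]\|_2\big). \tag{14}$$

We have $P\equiv P_0$. The delay $V$ acts like $V_0$, except that it also increases $m$ by one when passing from slice $K-1$ to slice $0$. We call this passage the *seam*.

*Slice matrices.* For $b(\alpha)=\sum_n\hat b_ne^{in\alpha}$, let $\tau(b)=(\hat b_{m-m'})$ be the $K\times K$ Toeplitz matrix. It is the compression of multiplication by $b$ to the range of a projection $\Pi$. With normalized $L^2$ norms,

$$\|\tau(b)\|_2^2\le K\|b\|_{L^2}^2,\qquad i[P_0,\tau(b)]=\tau(b')/K,$$
$$\|[\Pi,b]\|_2^2\le2\sum_n|n||\hat b_n|^2\le2\|b\|_{L^2}\|b'\|_{L^2}. \tag{15}$$

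Both $\tau(\phi)\tau(b)$ and $\tau(b)\tau(\phi)$ are within $\|\phi\|_\infty\|[\Pi,b]\|_2$ of $\tau(\phi b)$ in Hilbert–Schmidt norm.

Now let $b(\alpha,\beta)$ be smooth on $(\mathbb R/2\pi\mathbb Z)\times(0,1)$. Put $\beta_q=(q+\frac12)/K$, and let $\mathcal M(b)$ act on slice $q$ as $\mathcal M_q(b)=\tau(b(\cdot,\beta_q))$.

Identify $\beta=0$ with $\beta=1$. On the resulting torus, let $\kappa$ be the coordinate centered at $(\pi,0)$, so that $|\kappa|$ is the distance to that point. Write $b\in\mathcal S_n$ if $|\partial^\gamma b|\le C_\gamma|\kappa|^{-n-|\gamma|}$ for all $\gamma$ and $0<\beta<1$. Put $n_q=K\min(\beta_q,1-\beta_q)$. For $b\in\mathcal S_n$ with $n\ge1$, we have $\|b(\cdot,\beta_q)\|_{L^2}^2=O((K/n_q)^{2n-1})$.

Let $\phi\in\mathcal S_0$, $b\in\mathcal S_1$ and $B=\mathcal M(b)/K$. By (15) and Taylor's formula,

$$\|B_q\|=O(n_q^{-1}),\qquad\|B_q\|_2=O(n_q^{-1/2}), \tag{16}$$

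and each of the following has Hilbert–Schmidt norm $O(1/n_q)$, the last two for $q\ge1$:

$$[\mathcal M_q(\phi),B_q],\quad[P_0,B_q],\quad B_q-B_{q-1},\quad\mathcal M_q(\phi)-\mathcal M_{q-1}(\phi)-\mathcal M_q(\phi_\beta)/K. \tag{17}$$

Since $\sum_q n_q^{-2}=O(1)$, such errors are negligible. Also $\|B\|_2=O(\sqrt{\log N})$ and $\|B\|_4=O(1)$. Using (16) at the seam gives $\|[V_0,B]\|_2=O(1)$, so $[B,T_0(g)]\equiv0$ by (14).

*The vortex.* Define

$$\vartheta(\alpha,\beta)=\arg\big(1+(1-\beta)e^{i\alpha}\big)-\arg\big(1+\beta e^{i\alpha}\big).$$

Then $\vartheta\in\mathcal S_0$, $\vartheta(\alpha,1-\beta)=-\vartheta(\alpha,\beta)$, and $\vartheta(\alpha,0+)=\alpha/2$ for $|\alpha|<\pi$. Linearizing at the two zeros shows that $\nabla\vartheta=\nabla\arg\kappa+O(1)$ near $\kappa=0$, on both sides of the seam.

Put $W=e^{i\mathcal M(\vartheta)}$, $A_1=\mathcal M(\vartheta_\alpha)/K$ and $A_2=\mathcal M(\vartheta_\beta)/K$. Writing $\mathcal M_q=\mathcal M_q(\vartheta)$, we have

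$$W_q^*P_0W_q-P_0=\int_0^1e^{-is\mathcal M_q}A_{1,q}e^{is\mathcal M_q}ds,$$
$$W_q^*W_{q-1}-I=i\int_0^1e^{-is\mathcal M_q}(\mathcal M_{q-1}-\mathcal M_q)e^{is\mathcal M_{q-1}}ds\qquad(q\ge1).$$

By (16), (17) and $\|\mathcal M_q-\mathcal M_{q-1}\|=O(1/n_q)$, these equal $A_{1,q}$ and $-iA_{2,q}$ up to Hilbert–Schmidt errors $O(1/n_q)$. Hence, apart from the seam block,

$$W^*PW\equiv P_0+A_1,\qquad W^*VW\equiv V_0-iA_2V_0. \tag{18}$$

*Repair of the seam.* Let $C_K$ be the cyclic shift on $\mathbb C^K$. Up to $O(1)$, the seam block is the unitary $Q=W_0^*C_KW_{K-1}$. By (6) and (16), $\|[P_0,Q]\|_2=O(1)$. We claim that $\|Q-I\|_2^2=O(\log K)$.

To see this, put $b=\vartheta(\cdot,\beta_0)$. For $n\ne0$ we have $|\hat b_n|\le(1-\beta_0)^{|n|}/|n|$, so $\|[\Pi,b]\|_2^2=O(\log K)$. Duhamel's formula bounds both $\|e^{-i\tau(b)}-\tau(e^{-ib})\|_2$ and $\|[\Pi,e^{-ib}]\|_2$ by $\|[\Pi,b]\|_2$. Thus $Q$ is within $O(\sqrt{\log K})$ of $\tau(e^{i(\alpha-2b)})$. Finally,

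$$|\alpha-2b(\alpha)|\le C\min\Big(1,\frac1{K(\pi-|\alpha|)}\Big)\qquad(|\alpha|<\pi),$$

so this Toeplitz matrix is within $O(1)$ of $I$. The claim follows.

Consequently $Q$ has $O(\log K)$ eigenvalues in the left half circle. Divide that half into $J=\lceil(\log K)^{1/4}\rceil$ equal arcs. One of them contains $O(J^{-1}\log K)$ eigenvalues. Off this arc, let $g$ be the continuous branch of the argument with $g(1)=0$, and interpolate linearly across the arc. Then $H=g(Q)$ is Hermitian. Since $|g(w)|\le C|w-1|$ and $\operatorname{Lip}(g)=O(J)$,

$$\|H\|_2^2=O(\log K),\qquad\|e^{iH}-Q\|_2^2=O(J^{-1}\log K),\qquad\|[P_0,H]\|_2=O(J).$$

Replace $W_q$ by $W_qe^{i(1-q/J)H}$ for $0\le q<J$. The seam block becomes $e^{-iH}Q$, up to $O(1)$. For $1\le q\le J$, the new $W_q^*W_{q-1}$ is within $O(1)+\|H\|_2/J$ of $I$. On each changed slice, $\|[P_0,W_q]\|_2=O(J)$. The total squared error is therefore $O(J^3+J^{-1}\log K)=o(\log N)$. With this $W$, (18) holds in full.

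*Shaping the vortex.* Let $\phi_l$ be real and smooth on the torus away from $\kappa=0$, and equal to $\arg(G_l^{1/2}\kappa)-\arg\kappa$ near that point. This angle is single-valued because $G_l^{1/2}$ is positive definite, and $\phi_l\in\mathcal S_0$. The values of $\phi_l$ on the two seam slices differ by a function of squared $L^2$ norm $O(1/K)$. Hence (15)–(17) give

$$i[P_0,\mathcal M(\phi_l)]=\mathcal M(\partial_\alpha\phi_l)/K,\qquad i[V_0,\mathcal M(\phi_l)]\equiv-i\mathcal M(\partial_\beta\phi_l)V_0/K. \tag{19}$$

Let $\mathcal B$ consist of the finite sums of matrices $\mathcal M(b)T_0(g)/K$, with $b\in\mathcal S_1$ and $g$ smooth. If $B\in\mathcal B$, $\|E\|=O(1)$ and $\|E\|_2=O(\sqrt{\log N})$, then

$$\|BE\|_2\le\|B\|_4\|E\|_4=O((\log N)^{1/4}).$$

This applies to $E\in\mathcal B$. By (14) and (19), it also applies to $E=[\mathcal M(\phi_l),T_0(g)]$. Together with (17), it shows that for $B,B'\in\mathcal B$,

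$$BB'\equiv0,\qquad[B,T_0(g)]\equiv0,\qquad[B,\mathcal M(\phi_l)]\equiv0. \tag{20}$$

Let $\Gamma$ be the Hermitian part of $\sum_l\mathcal M(\phi_l)T_0(\chi_l)$. Define the transform by

$$u_k=\mathbf Ue_k,\qquad\mathbf U=We^{i\Gamma}.$$

By (20), $e^{-is\Gamma}Be^{is\Gamma}\equiv B$ for $B\in\mathcal B$, uniformly in $0\le s\le1$. By (19) and (20), $i[P_0,\Gamma]$ and $i[V_0,\Gamma]$ are equivalent to members of $\mathcal B$. Integrating the conjugation in $s$ and using (18), we obtain

$$\mathbf U^*T(f)\mathbf U\equiv T_0(f)+B_1T_0(f_r)+B_2T_0(f_\omega) \tag{21}$$

for $f=r$ and $f=e^{-i\omega}$, where

$$(B_1,B_2)=\frac1K\sum_l\mathcal M\big(\nabla(\vartheta+\phi_l)\big)T_0(\chi_l).$$

By (20) and Lemma 1(a), relation (21) is preserved under complex conjugation and products of functions. It therefore holds for all polynomials in $r$ and $e^{\pm i\omega}$.

For general $f$, apply (6) to each $f_m(P)$ and telescope the powers of $V$ and $V^*$. This gives

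$$\|\mathbf U^*T(f)\mathbf U-T_0(f)\|_2\le C\sqrt{\log N}\sum_m(1+|m|)\|f_m\|_{C^1}\le C'\sqrt{\log N}\,\|f\|_{C^4}.$$

The last two terms of (21) obey the same bound. Polynomials are dense in $C^4(\Sigma)$, and bounded subsets of $C^\infty$ are precompact in $C^4$. So (21) holds uniformly on bounded subsets of $C^\infty(\Sigma)$.

*The variances.* For $\xi\in\mathbb R^2$,

$$\int_{\mathbb R}\big|\xi\cdot\nabla_\kappa\arg(G_l^{1/2}\kappa)\big|^2d\kappa_1=\frac{\pi\,\xi^TG_l\xi}{2|\kappa_2|}.$$

This is an elementary integral for $G_l=I$, and the general case follows by the area-preserving substitution $\kappa\mapsto G_l^{1/2}\kappa$.

On each slice, $e_k$ has at most one nonzero entry, of modulus $K^{-1/2}$. Also $\sum_q1/n_q=\log N+O(1)$. For $b=\xi\cdot\nabla(\vartheta+\phi_l)$, Bessel's inequality thus gives

$$\|\mathcal M(b)e_k/K\|^2\le\frac1{K^3}\sum_q\|b(\cdot,\beta_q)\|_{L^2}^2=\frac{\xi^TG_l\xi\,\log N+O(|\xi|^2)}{4N}.$$

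Apply (21) to $e_k$, take $\xi=\nabla f(\zeta_k)$, and use convexity of the squared norm with weights $\chi_l(\zeta_k)$. By the Cauchy–Schwarz inequality, the errors sum to $o(\log N)$. We have proved the following theorem.

**Theorem II. Bases with prescribed local uncertainty**

*For each $G\in\mathcal G$ there are orthonormal bases $(u_k)$ and asymptotically uniform points $\zeta_k\in\Sigma$ such that, for real smooth $f$,*

$$\|(T(f)-f(\zeta_k))u_k\|^2\le\frac{\log N}{4N}(\nabla f^TG\nabla f)(\zeta_k)+\delta_k(f). \tag{22}$$

*Here $\delta_k(f)\ge0$ and $\sum_k\delta_k(f)=o(\log N)$, uniformly on bounded subsets of $C^\infty(\Sigma)$.*

For any bounded measurable field $g$ of real positive semidefinite $2\times2$ matrices,

$$\inf_{G\in\mathcal G}\frac12\int\operatorname{tr}(Gg)=\int\sqrt{\det g}. \tag{23}$$

Indeed, the pointwise infimum of $\frac12\operatorname{tr}(G_lg)$ is $\sqrt{\det g}$. Finitely many $G_l$ achieve it within any given $\varepsilon$ on a measurable partition. Smoothing the indicators of that partition proves (23).

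Summing (22) over $k$ and using (23) gives an upper bound that matches (13). In particular, minimizing bases satisfy $f_j\in\mathcal N$, so Theorem I applies to them. This yields the next theorem.

**Theorem III. Area law for joint diagonalization**

*Suppose that the real smooth functions $f_1,\dots,f_m$ isolate almost every point at which their gradients span the plane. Then, with the minimum taken over all orthonormal bases of $\mathbb C^N$,*

$$\min_U\sum_j\Delta(T(f_j))^2=\Big(\frac{\mathcal A(f_1,\dots,f_m)}{4\pi}+o(1)\Big)\log N.$$

The functions $\cos2\pi r,\ \sin2\pi r,\ \cos\omega,\ \sin\omega$ have area $4\pi^2$. The clock matrix is $T(e^{2\pi ir})$, and the cyclic shift differs from $V$ in one entry. This gives the value $(\pi+o(1))\log N$ stated in Section 1.

## 5. TRANSFORM LOSS FOR GAUSSIAN TVAR PROCESSES

For a probability measure $p$ on $\mathcal F$, put $g_p=\int_{\mathcal F}\nabla f_a\nabla f_a^T\,p(da)$. Define

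$$\mathcal A^*=\max_p\int\sqrt{\det g_p}. \tag{24}$$

The level $\theta_a$ is continuous in $a$, and $\nabla S_a=0$ almost everywhere on $\{S_a=\theta_a\}$. Hence $a\mapsto\nabla f_a\nabla f_a^T$ is uniformly bounded and continuous into $L^1$. The integral in (24) is therefore weakly continuous in $p$. The maximum exists, and finitely supported measures approach it.

We use the minimax theorem [21] in the following form. A function on a product of convex sets that is affine in each variable satisfies $\inf\max=\max\inf$, provided that the maximizing set is compact and the function is continuous on it. With (23), this gives

$$\mathcal A^*=\inf_{G\in\mathcal G}\max_{a\in\mathcal F}\frac12\int\nabla f_a^TG\nabla f_a. \tag{25}$$

*Achievability.* Take the bases of Theorem II. By compactness, it suffices to bound the loss along sequences $a_N\to a$. Write $S=S_{a_N}$ and $\Phi=\Phi_{a_N}$. By Lemma 1(d), inequality (22) remains valid with $\psi(\Phi)$ in place of $T(\psi\circ S)$. In particular, $\sum_k|s_k-S(\zeta_k)|^2=O(\log N)$, so $\theta''\to\theta_a$. By (4) and (5),

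$$L_N(U,a_N)\le\sum_k\int d_{\theta''}(\lambda,S(\zeta_k))\,\mu_k(d\lambda).$$

Fix $\varepsilon>0$. We first show that the region $|\lambda-S(\zeta_k)|>\varepsilon$ contributes $o(\log N)$. Cover the possible values of $S$ by finitely many closed intervals $I$ of length $\varepsilon/3$. For each $I$, choose a smooth $\psi$ that vanishes on $I$ and equals one at distance at least $\varepsilon/2$ from $I$. If $S(\zeta_k)\in I$, the region has $\mu_k$-mass at most $\|\psi(\Phi)u_k\|^2$. Both $\psi\circ S$ and its gradient vanish at $\zeta_k$, so these masses sum to $o(\log N)$ by (22). Since $d_{\theta''}$ is bounded, the assertion follows.

On the remaining region, for large $N$, we have $d_{\theta''}(\lambda,s)\le\frac12w_\varepsilon(s)(\lambda-s)^2$. Here $w_\varepsilon$ can be chosen continuous, with $w_\varepsilon(s)\to s^{-2}\mathbf 1_{s\ge\theta_a}$ boundedly on the relevant range as $\varepsilon\to0$. Inequality (22) now gives

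$$\limsup_N\frac{L_N(U,a_N)}{\log N}\le\frac1{16\pi}\int w_\varepsilon(S_a)\nabla S_a^TG\nabla S_a\ \xrightarrow[\varepsilon\to0]{}\ \frac1{16\pi}\int\nabla f_a^TG\nabla f_a.$$

By (25), the minimax loss is at most $(\mathcal A^*/8\pi+o(1))\log N$.

For the converse we require the family to be separating in the following sense.

*Condition:*

The functions $f_a$, $a\in\mathcal F$, isolate almost every point of $\Sigma$ at which at least one of them is positive.

*Converse.* We may restrict attention to a subsequence of transforms with $\sup_aL_N(U,a)=O(\log N)$. Put $y=\log\big(\max(\lambda,\theta)/\max(s,\theta)\big)$. From (5),

$$d_\theta(\lambda,s)\ge e^y-1-y\ge\tfrac12e^{-\varepsilon}\min(|y|,\varepsilon)^2.$$

Let $\psi$ be an $\varepsilon$-fold vanishing on a neighborhood of $(-\infty,0]$, and put $\Psi(x)=\psi(\log(x/\theta_a))$. Since $\theta'\to\theta_a$, the function $\Psi$ vanishes on $(0,\theta']$ for large $N$. With $\theta=\theta'$ we then have $|\Psi(\lambda)-\Psi(s)|\le\min(|y|,\varepsilon)$. Equations (4) and (5) give

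$$L_N(U,a)\ge\tfrac12e^{-\varepsilon}\Delta(\Psi(\Phi_a))^2. \tag{26}$$

By Lemma 1(d), $\Delta(\Psi(\Phi_a))=\Delta(T(\psi\circ f_a))+O(1)$. Thus every such $\psi\circ f_a$ belongs to $\mathcal N$. These folds distinguish any two numbers in $[0,\infty)$, so $\mathcal N$ isolates every point that the $f_a$ isolate.

Let $p$ be finitely supported. By the Condition, Theorem I applies to the functions $\sqrt{p(a)}\,\psi\circ f_a$. With (26), it gives

$$\liminf_N\frac{\sum_ap(a)L_N(U,a)}{\log N}\ge\frac{e^{-\varepsilon}}{8\pi}\,\mathcal A\big((\sqrt{p(a)}\,\psi\circ f_a)_a\big).$$

Choose folds with $|\psi'|\to1$ on $(0,\infty)$ outside a discrete set. The area then tends to $\int\sqrt{\det g_p}$. Letting $\varepsilon\to0$ and optimizing over $p$, we arrive at the main theorem.

**Theorem IV. Transform loss for complex Gaussian TVAR processes**

*Let $\mathcal F$ and $D$ satisfy the standing assumptions of Section 2 and the Condition. Then, with the infimum taken over all unitary transforms,*

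$$\inf_U\sup_{a\in\mathcal F}L_N(U,a)=\Big(\frac{\mathcal A^*}{8\pi}+o(1)\Big)\log N, \tag{27}$$

*where $\mathcal A^*$ is given by (24) or (25). Without the Condition, the right side remains an upper bound.*

*Example.* Consider first-order sources whose pole drifts in frequency:

$$x_t=\rho\,e^{i(\gamma+\nu t/N)}x_{t-1}+z_t,\qquad\gamma\in[0,2\pi],\quad|\nu|\le\nu_0.$$

Here $0<\rho<1$ and $\nu_0>0$ are fixed, and $0<D<(1+\rho)^{-2}$. Then $f_a=F(\gamma+\nu r-\omega)-\log D$, where $F(x)=-\log|1-\rho e^{ix}|^2$. Varying $\gamma$ and $\nu$ isolates every point. Parseval's identity gives

$$I_\rho=\int_0^{2\pi}F'(x)^2dx=\frac{4\pi\rho^2}{1-\rho^2}.$$

Taking $\gamma$ uniform and, independently, $\nu=\pm\nu_0$ with equal probabilities in (24) gives $\mathcal A^*\ge\nu_0I_\rho$. Taking $G=\operatorname{diag}(1/\nu_0,\nu_0)$ in (25) gives the reverse inequality. The minimax loss is therefore

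$$\Big(\frac{\nu_0\rho^2}{2(1-\rho^2)}+o(1)\Big)\log N.$$

*Real sources.* A real source has $S_a(r,-\omega)=S_a(r,\omega)$, so the Condition fails. Here we use discrete local cosine bases [19, Section 8.4]. Partition $\{1,\dots,N\}$ into blocks with lengths $\ell_j\in[K,2K]$ and half-integer left endpoints $t_j$. There are windows $0\le w_j\le1$ on $\{1,\dots,N\}$, supported within distance $K$ of block $j$ and with increments $O(1/K)$, such that the vectors

$$c_k(t)=\sqrt{2/\ell_j}\;w_j(t)\cos\omega_k(t-t_j),\qquad\omega_k=\frac{\pi(l+\frac12)}{\ell_j},\quad k=(j,l),\quad0\le l<\ell_j,$$

form an orthonormal basis of $\mathbb R^N$. Multiplication by $(-1)^t$ shows that the corresponding sine vectors $c_k'$ also form one. Hence the $2N$ windowed exponentials $e_k^\pm=(c_k\pm ic_k')/\sqrt2$, as in [18], form an orthonormal basis of $\mathbb C^N$ regarded as a real space.

Let $r_k$ be the normalized time of any sample in block $j$. The vectors

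$$(P-r_k)e_k^\pm,\qquad(V-e^{\mp i\omega_k})e_k^\pm,\qquad(V^*-e^{\pm i\omega_k})e_k^\pm$$

have squared norms $O(K^{-2})$, with an extra $O(1/K)$ for the $O(K)$ indices whose windows meet an end. Their squared norms thus sum to $O(1)$. Expanding $S_a$ in its Fourier series, telescoping powers and using Lemma 1(d), we get

$$\sum_{k,\pm}\|(\Phi_a-S_a(r_k,\pm\omega_k))e_k^\pm\|^2=O(1)$$

uniformly on $\mathcal F$. For real sources the two values of $S_a$ coincide, so the same bound holds for the $c_k$.

On the relevant range, $d_\theta(\lambda,s)\le C(\lambda-s)^2$ for all $\theta$. Equations (4) and (5) therefore bound the loss by a constant. For a complex source, apply the real forms of (4) and (5) to its covariance $\Phi_a/2$ on $\mathbb R^{2N}$ and the basis $(e_k^\pm)$. This proves our last theorem.

**Theorem V. Bounded loss for real transforms**

*Under the standing assumptions, the basis $(c_k)$ has loss $O(1)$ per block, uniformly over a family of real sources. For a family of complex sources, the real-linear transform $(e_k^\pm)$, with its $2N$ real coefficients coded separately, also has uniformly bounded loss. Neither transform depends on $\mathcal F$ or $D$.*

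## 6. SUMMARY AND CONCLUSIONS

We have measured fixed-transform coding against the rate-distortion function of smooth, stable Gaussian TVAR sources. For compact separating families of complex sources, the best unitary transform loses $(\mathcal A^*/8\pi+o(1))\log N$ nats per block. Only the parts of the spectra above the water level enter the area $\mathcal A^*$. The logarithmic term disappears for real sources and for real-linear transforms.

The results assume ideal coding of each coefficient. We have not determined the second-order term in (27) or the best constant in Theorem V. For general complex families that violate the Condition, Theorem IV gives only an upper bound.
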